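\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\win}{\mathit{win}}
\newcommand{\ewin}{\mathit{ewin}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Halve}{\mathsf{Halve}}

\title{Responsibility Gaps and the Distribution of Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-making mechanism has a responsibility gap if it can end in an outcome that no single agent was ever in a position to prevent. This paper determines when the gap can be closed without changing what any coalition is able to guarantee. It considers deterministic mechanisms of finite depth with finitely many agents and any finite number of outcomes.

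Under perfect information, the gap can be closed if and only if the distribution of power satisfies a condition that we call reversibility. Under imperfect information, the exact condition is a weaker one. The two conditions differ precisely when there are at least four outcomes and at least three agents. For two outcomes, both amount to neutrality between the outcomes. For three or more, every reversible non-dictatorial distribution of power has a gap-free mechanism with no dictator at any node.
\end{abstract}

\section{Introduction}

When people or AI systems share a decision, it can happen that none of them alone could have changed the result. This is known as a {\em responsibility gap}, or void~\cite{bh11}. A designer who wants to close the gap rarely has a free hand. A law or a charter usually says which groups may impose or block which outcomes, and only the procedure is open to change.

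Naumov and Tao~\cite{nt25gap} proved that a perfect information mechanism with two outcomes is gap-free exactly when each of its plays hands the decision to one agent, an elected dictator. They observed that this fails for three outcomes. For imperfect information, they obtained a necessary condition and a sufficient condition and showed that neither is exact.

We ask which distributions of power can be implemented without a gap, and we answer this for every finite number of outcomes in both of their information settings. The obstacle turns out to be irreversibility: coalitions that can jointly fix an outcome must also be able to undo it in a specific way (Theorems~\ref{perfect} and~\ref{imperfect}). Hiding information relaxes this requirement, but only with at least four outcomes and three agents (Theorem~\ref{secrecy}). For binary decisions, the requirement is neutrality, which excludes all supermajority rules (Theorem~\ref{binary}). With three or more outcomes, a neutral non-dictatorial distribution of power never requires an individual to have the last word (Theorem~\ref{last word}). Finally, if power is neutral and depends only on the size of a coalition, then $n$ agents choosing among $m$ outcomes can use an {\em anonymous} gap-free procedure if and only if $n<2^{m-1}$ (Theorem~\ref{anonymous}). Earlier work is discussed after the statement of Theorem~\ref{perfect}.

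\section{Mechanisms and Constitutions}

Consider twelve jurors who cast one simultaneous ballot. If they all agree, the outcome is {\em Convict} or {\em Acquit}. Otherwise, it is {\em Mistrial}. One juror can rule out either verdict by voting against it. Two jurors can guarantee a mistrial by voting differently. Only the whole jury can guarantee a verdict.

We model such procedures as in~\cite{nt25gap}, but with an arbitrary number of outcomes. Throughout, $\A$ is a finite set of $n\ge2$ agents and $O$ is a finite set of $m\ge2$ outcomes. A {\em coalition} is a nonempty subset of $\A$. We write $\overline{o}$ for $O\setminus\{o\}$. An empty intersection of subsets of $O$ is $O$.

\begin{definition}\label{mechanism}
A {\bf mechanism} consists of
\begin{enumerate}
\item a rooted tree of finite depth, whose non-leaf nodes are called decision nodes,
\item a nonempty set $\Delta^a_v$ of actions for each agent $a$ and decision node $v$,
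\item for each decision node $v$, a function $\tau_v$ from the set $\prod_{a}\Delta^a_v$ of action profiles onto the set of children of $v$,
\item a function $\ell$ that labels each leaf with an outcome.
\end{enumerate}
\end{definition}

A {\em play} from a node $v_0$ is a sequence $v_0,\delta^0,v_1,\dots,\delta^{k-1},v_k$ in which $v_{i+1}=\tau_{v_i}(\delta^i)$ and $v_k$ is a leaf. Its steps are {\em rounds} and its outcome is $\ell(v_k)$. A {\em strategy} of an agent assigns one of her actions to each decision node. A play {\em follows} the strategy if she takes the assigned action in every round. A coalition can {\em force} a set $X\subseteq O$ from $v$ if its members have strategies such that every play from $v$ that follows them has its outcome in $X$. When no node is mentioned, we mean the root. To force an outcome $o$ is to force $\{o\}$, and to {\em exclude} a set is to force its complement.

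A distribution of power lists what each coalition can force. Such lists are known as effectivity functions~\cite{mp82} and serve as formal models of constitutions~\cite{g81,p98}.

\begin{definition}\label{constitution}
A {\bf constitution} $E$ assigns to each coalition $C$ a family $E(C)$ of nonempty subsets of $O$ such that
\begin{enumerate}
\item $O\in E(C)$, and $E(\A)$ contains all nonempty subsets of $O$,
\item if $X\in E(C)$, $X\subseteq X'\subseteq O$, and $C\subseteq C'$, then $X'\in E(C')$,
\item if $X\in E(C)$, $X'\in E(C')$, and $C\cap C'=\varnothing$, then $X\cap X'\in E(C\cup C')$.
\end{enumerate}
A mechanism {\bf realises} $E$ if the sets that each coalition $C$ can force are exactly the members of $E(C)$.
\end{definition}

Every mechanism in which all outcomes occur realises a constitution, because disjoint coalitions can follow their strategies at the same time. The converse is a classical result~\cite{p98,p02}.

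\begin{lemma}\label{one round}
Every constitution is realised by a mechanism with one decision node. {\em [proof in Appx.~A]}
\end{lemma}

\section{Counterfactual Responsibility}

If our jury convicts, each juror could have prevented this by voting the other way. If it ends in a mistrial, no juror had a way to guarantee a different result. We hold each juror responsible in the first case and nobody in the second. This is the strategic reading of the principle of alternative possibilities~\cite{f69} used in~\cite{nt25gap,nt25diffusion,mn26}.

Let $\win_a(X)$ be the set of nodes from which agent $a$ alone can force $X$. We say that $a$ can {\em prevent} $o$ at the nodes of $\win_a(\overline o)$.

\begin{definition}\label{responsible}
Agent $a$ is {\bf responsible} at a leaf with label $o$ if the path from the root to this leaf contains a decision node in $\win_a(\overline{o})$. A mechanism is {\bf gap-free} if every leaf has a responsible agent.
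\end{definition}

An agent is a {\em dictator} at a node if she can force each of the $m$ outcomes from it. A constitution $E$ is {\em dictatorial} if some $E(\{a\})$ contains all singletons.

\section{Reversible Constitutions}

Could a more elaborate procedure give every group of jurors exactly its present power and still make somebody responsible for a mistrial? Suppose it did. Let one juror follow a strategy that excludes {\em Convict} and another a strategy that excludes {\em Acquit}. A mistrial is now certain, so none of the other ten can ever prevent it. Hence, one of the two will at some point be able to do so. By waiting for that moment, the pair can guarantee a verdict. This is a power that it did not have before, so there is no such procedure. The next two definitions state this obstacle in general.

\begin{definition}\label{lock}
A {\bf claim} under a constitution $E$ is a pair $(C,X)$ with $X\in E(C)$. A {\bf lock} on an outcome $o$ is a list of claims $(C_1,X_1),\dots,(C_r,X_r)$ with pairwise disjoint coalitions such that $X_1\cap\dots\cap X_r=\{o\}$.
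\end{definition}

Given a lock and a set $K\subseteq\{1,\dots,r\}$, we write
\[
U=C_1\cup\dots\cup C_r,\qquad Y_K=\Big(\bigcap_{i\notin K}X_i\Big)\setminus\{o\},\qquad Y_j=Y_{\{j\}}.
\]
Thus, $Y_K$ consists of the outcomes that become possible when the claims in $K$ are withdrawn, and $Y_j$ consists of the outcomes that violate claim $j$ and no other claim. Index $j$ is {\em pivotal} if $Y_j\neq\varnothing$. The set of pivotal indices is denoted by $P$.

\begin{definition}\label{reversible}
A constitution $E$ is {\bf reversible} if $Y_1\cup\dots\cup Y_r\in E(U)$ for every lock.
\end{definition}

In words, the holders of a lock must be able to guarantee that {\em exactly one} of their claims is violated. Our two jurors hold a lock on {\em Mistrial} with $Y_1\cup Y_2=\{\textit{Convict},\textit{Acquit}\}$, a set that they cannot force. Our first main result is that such locks are the only obstacle.

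\begin{theorem}\label{perfect}
A constitution is realised by a gap-free mechanism iff it is reversible. In that case, the mechanism can be chosen to have at most six rounds and no node below the root from which one agent can force three different outcomes.
\end{theorem}

The proof is in Sections~\ref{necessity} and~\ref{sufficiency}. It follows that, for $m\ge3$, every reversible non-dictatorial constitution has a gap-free mechanism with no dictator at any node. For example, suppose that every proper coalition of jurors can exclude {\em Convict} but cannot exclude any other outcome. All locks are then held by the whole jury, so this constitution is reversible. Each juror can thus keep a veto over conviction without a gap and without a dictator.

The closest earlier result is the characterisation in~\cite{nt25gap}. It describes the gap-free {\em mechanisms} for two outcomes, while Theorem~\ref{perfect} describes their {\em constitutions} for any number of outcomes. In Section~\ref{neutral section}, we recover the former from the latter. Naumov and Tao~\cite{nt25diffusion} also studied turn-based mechanisms with many outcomes, and showed that having {\em at most} one responsible agent at each leaf forces an elected dictatorship. Mohsen and Naumov~\cite{mn26} keep the graph of a turn-based mechanism fixed and reassign control over its nodes so that each harmful outcome has enough responsible agents. Our problem is complementary, since we fix the power and vary the procedure. Braham and van Hees~\cite{bh18} and Duijf and Van De Putte~\cite{dp22} analyse voids in one-shot committee decisions under other definitions of responsibility.

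\section{Imperfect Information and Weak Reversibility}

Suppose that a team of three is preparing a software release with two possible features. Ann can block the first feature and Ben can block the second. Together they can block both, or they can insist that something is released. Any other guarantee requires the whole team. This constitution is not reversible: Ann and Ben hold a lock on the empty release, but cannot guarantee that exactly one feature ships.

Secrecy offers a way out. When both features are blocked, the third member privately invites Ann, Ben, or both to reconsider. Anyone who is invited knows that she or he can prevent the empty release. To be sure of preventing it, both must be ready to accept, and then both blocks might be lifted. So the pair gains no new power.

To formalise this, we use the epistemic notions of~\cite{nt25gap}. A {\em mechanism with imperfect information} also has, for each agent $a$, an equivalence relation $\sim_a$ on decision nodes such that $u\sim_a v$ implies $\Delta^a_u=\Delta^a_v$. Strategies of $a$ must now be constant on the classes of $\sim_a$, and forcing and realising refer to such strategies. Perfect recall is not assumed. Let $\Next^a_d(v)=\{\tau_v(\delta)\mid\delta_a=d\}$.

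\begin{definition}\label{ewin}
The set $\ewin_a(X)$ is the least set of nodes that contains all leaves with labels in $X$ and every decision node $v$ such that
\begin{enumerate}
\item for some action $d\in\Delta^a_v$, we have $\Next^a_d(u)\subseteq\ewin_a(X)$ for all $u\sim_a v$, or
\item all children of $v$ belong to $\ewin_a(X)$.
\end{enumerate}
The terms {\bf epistemically responsible} and {\bf epistemic-gap-free} are defined as in Definition~\ref{responsible}, with $\ewin$ in place of $\win$.
\end{definition}

Perfect information is the case where each $\sim_a$ is equality. Then $\ewin_a(X)=\win_a(X)$ by backward induction.

\begin{definition}\label{weakly reversible}
A constitution $E$ is {\bf weakly reversible} if $Y_P\in E(U)$ for every lock.
\end{definition}

Here the holders of a lock must be able to prevent $o$ while honouring the non-pivotal claims. Reversibility implies weak reversibility because $Y_j\subseteq Y_P$ for each $j$. Either condition implies that every lock has a pivotal index, because $Y_\varnothing=\varnothing$. The following is our second main result.

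\begin{theorem}\label{imperfect}
A constitution is realised by an epistemic-gap-free mechanism with imperfect information iff it is weakly reversible. In that case, the mechanism can be chosen to have at most six rounds and perfect recall.
\end{theorem}

In particular, a designer cannot realise more constitutions by making agents forget. The next theorem says when she can do so by hiding information.

\begin{theorem}\label{secrecy}
There is a weakly reversible constitution that is not reversible iff $m\ge4$ and $n\ge3$.
\end{theorem}
\begin{proof}
Suppose that some lock has $Y_P\in E(U)$ and $\bigcup_jY_j\notin E(U)$. Then there is $x\in Y_P\setminus\bigcup_jY_j$. This outcome violates at least two claims, say $j$ and $k$, and both are pivotal. The sets $\{o\}$, $\{x\}$, $Y_j$, and $Y_k$ are nonempty and pairwise disjoint, so $m\ge4$. Also, $U\ne\A$ because $\bigcup_jY_j$ is nonempty. Since $U$ contains two disjoint coalitions, $n\ge3$.

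Conversely, let $m\ge4$ and $n\ge3$. Fix distinct outcomes $o,p,q$ and distinct agents $a,b$. For $C\ne\A$, let $E(C)$ consist of all supersets of the following sets:
\[
O;\qquad \{o,p\}\text{ if }a\in C;\qquad \{o,q\}\text{ if }b\in C;\qquad \{o\}\text{ and }\overline o\text{ if }a,b\in C.
\]
Let $E(\A)$ contain all nonempty sets. Two disjoint coalitions both have a set other than $O$ only if one contains $a$ and the other contains $b$. In that case, all their sets contain $o$. Hence, $E$ is a constitution.

To check weak reversibility, we may ignore claims of the form $(C,O)$, which do not affect $Y_P$. Two kinds of lock remain. The first is a single claim $(C,\{x\})$, where either $C=\A$, or $a,b\in C$ and $x=o$. Then $Y_P=\overline x\in E(C)$. The second is a lock on $o$ with two claims, where $a\in C_1$, $b\in C_2$, $p\in X_1$, and $q\in X_2$. Both indices are pivotal, so $Y_P=\overline o\in E(U)$.

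However, the lock $(\{a\},\{o,p\}),(\{b\},\{o,q\})$ has $Y_1\cup Y_2=\{p,q\}$. This set is not in $E(\{a,b\})$, because $m\ge4$ and $\{a,b\}\ne\A$.
\end{proof}

\section{Necessity of Reversibility}\label{necessity}

The argument about the two jurors used a strategy that waits for an opportunity and then takes it. The next lemma shows that such a strategy exists even for an agent who forgets.

\begin{lemma}\label{switch}
In a mechanism with imperfect information, for every strategy $\sigma_a$ of an agent $a$ and every $X\subseteq O$, there is a strategy $\sigma'_a$ that agrees with $\sigma_a$ outside $\ewin_a(X)$ and forces $X$ from every node of $\ewin_a(X)$. {\em [proof in Appx.~A]}
\end{lemma}

For the rest of this section, fix an epistemic-gap-free mechanism that realises $E$, and a lock on $o$. Let $\sigma=(\sigma_a)_{a\in U}$ be strategies with which each $C_i$ forces $X_i$. The following lemma extends to several coalitions an argument that~\cite{nt25gap} gives for one agent.

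\begin{lemma}\label{insider}
Every play from the root that follows $\sigma$ visits a decision node in $\ewin_a(\overline o)$ for some pivotal index $j$ and some agent $a\in C_j$.
\end{lemma}
\begin{proof}
The outcome of the play is $o$. Since the mechanism is epistemic-gap-free, the play visits a decision node $v\in\ewin_a(\overline o)$ for some agent $a$. Form a second play that coincides with the first until it reaches $v$. From there, let $a$ force $\overline o$, which she can do by Lemma~\ref{switch}, and let all agents in $U\setminus\{a\}$ keep following $\sigma$. The new outcome $x$ differs from $o$ and lies in $X_i$ whenever $a\notin C_i$. Therefore, $a\in C_j$ for some $j$, and $x\in Y_j$.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem~\ref{perfect}]
Call a decision node {\em open} if some member of $U$ can prevent $o$ there. For each open node without an open proper ancestor, designate one such member. Let $U$ follow $\sigma$, except that in the subtree of each of these nodes the designated agent follows a strategy that prevents $o$. The subtrees are disjoint and information is perfect, so these strategies are well defined.

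A play that follows them agrees with $\sigma$ until its first open node, and by Lemma~\ref{insider} it must reach one. Suppose that the designated agent at this node belongs to $C_j$. She prevents $o$, while each other coalition $C_i$ still forces $X_i$. So the outcome is in $Y_j$. Hence, $U$ forces $Y_1\cup\dots\cup Y_r$.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem~\ref{imperfect}]
Let $U_P=\bigcup_{j\in P}C_j$. Let each $a\in U_P$ use the strategy $\sigma'_a$ that Lemma~\ref{switch} gives for $X=\overline o$. Let the other members of $U$ follow $\sigma$. Consider any resulting play. If it avoided $\ewin_a(\overline o)$ for all $a\in U_P$, then it would follow $\sigma$, contradicting Lemma~\ref{insider}. So it enters $\ewin_a(\overline o)$ for some $a\in U_P$, and its outcome is not $o$. The outcome also lies in $X_i$ for each $i\notin P$. Hence, $U$ forces $Y_P$.
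\end{proof}

\section{Sufficiency of Reversibility}\label{sufficiency}

In the mechanisms that we build, nodes are histories of action profiles. An agent who is not mentioned in a round has a single idle action. We use a standard device of implementation theory~\cite{s88}. In a {\em modulo game} on a nonempty finite ordered set $S$, each agent names a residue modulo $|S|$, and the sum selects an element of $S$. Whatever the others name, each agent has a reply that selects any given element.

For a nonempty set $X\subseteq O$, procedure $\Select(X)$ is as follows. If $|X|=1$, it stops at once with the element of $X$. Otherwise, it has three rounds. A modulo game on $\A$ selects a {\em chair}. The chair strikes out one element $x\in X$. A modulo game on $X\setminus\{x\}$ then selects the outcome.

\begin{lemma}\label{select}
Procedure $\Select(X)$ has the following properties. {\em [proof in Appx.~A]}
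\begin{enumerate}
\item For every agent $b$, all strategies of the other agents, and every $x\in X$, some play that follows these strategies has outcome $x$.
\item There is no node from which one agent can force three different outcomes.
\end{enumerate}
\end{lemma}

Let $E$ be weakly reversible. We define a {\em public} and a {\em secret} mechanism for $E$. Their first round is the usual one from the representation of effectivity functions.

\begin{description}
\item[Round 1.] Each agent $a$ abstains or submits a claim $(C,X)$ with $a\in C$. A claim is {\em upheld} if all members of its coalition submit it. The upheld claims $(C_1,X_1),\dots,(C_r,X_r)$ have disjoint coalitions, so $X^*=\bigcap_iX_i$ is nonempty by Definition~\ref{constitution}. If $|X^*|\ge2$, the mechanism finishes with $\Select(X^*)$. Otherwise, these claims form a lock on some outcome $o$, and $P\ne\varnothing$. For each $j\in P$, fix a {\em delegate} $a_j\in C_j$.
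\item[Round 2.] A modulo game selects a set $J\subseteq P$. In the public mechanism, it ranges over the one-element subsets of $P$. In the secret mechanism, it ranges over all nonempty subsets.
\item[Round 3.] The delegates $a_j$ with $j\in J$ are {\em invited}. Each of them confirms or vetoes. Let $K\subseteq J$ be the set of indices of those who veto. If $K=\varnothing$, the outcome is $o$. Otherwise, the mechanism finishes with $\Select(Y_K)$. Here $Y_K\neq\varnothing$ because $K$ contains a pivotal index.
\end{description}

The public mechanism has perfect information. In round 3 of the secret mechanism, each agent sees only the actions of round 1, her own action in round 2, and whether she is invited. At all other nodes, she sees the entire history. Both mechanisms have perfect recall and at most six rounds.

\begin{lemma}\label{no gap}
Both mechanisms are epistemic-gap-free. In both, each coalition $C$ can force each $X\in E(C)$.
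\end{lemma}
\begin{proof}
By item 2 of Definition~\ref{ewin}, a node belongs to $\ewin_a(\overline x)$ if no leaf in its subtree is labelled $x$. So, for a play with outcome $x$, it suffices to find a node on it at which some agent has an action that makes $x$ unreachable from every node that she considers possible.

If $|X^*|\ge2$, the chair could have struck out $x$. Otherwise, the play passes through round 3. If $x=o$, any invited delegate could have vetoed. If $x\ne o$, then $x\in Y_K$, so $x\notin X_j$ for some $j\in K$. By confirming, $a_j$ would have kept the outcome in $X_j$. These actions of a delegate work at all nodes where the lock is the same and she is invited, as required.

To force $X\in E(C)$, the members of $C$ submit $(C,X)$ and confirm whenever invited.
\end{proof}

It remains to show that the vetoes give no coalition any extra power.

\begin{proof}[Proof of the remaining parts of Theorems~\ref{perfect} and~\ref{imperfect}]
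Use the public mechanism for Theorem~\ref{perfect} and the secret one for Theorem~\ref{imperfect}. Fix strategies with which a coalition $C$ forces a set $X$. We show that $X\in E(C)$. This is clear for $C=\A$, so let $b\notin C$. Let all agents outside $C$ abstain in round 1. All upheld coalitions then lie within $C$, and so $X^*\in E(C)$.

If $|X^*|\ge2$, then $X^*\subseteq X$ by Lemma~\ref{select}, and we are done. Otherwise, the upheld claims form a lock on $o$ with $U\subseteq C$ and $\{o\}\in E(C)$. We may therefore assume that $o\notin X$. Fix the round 2 actions of everybody except $b$, with $C$ following its strategies. For each $j\in P$, agent $b$ can bring about $J=\{j\}$. Delegate $a_j$ belongs to $C$, and her strategy must veto at the resulting node because $o\notin X$.

In the public mechanism, Lemma~\ref{select} now gives $Y_j\subseteq X$ for each $j\in P$. By reversibility, $X\in E(U)\subseteq E(C)$.

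In the secret mechanism, $b$ can also bring about $J=P$. Delegate $a_j$ cannot distinguish this node from the one with $J=\{j\}$, so she vetoes here too. Thus, $K=P$, and Lemma~\ref{select} gives $Y_P\subseteq X$. By weak reversibility, $X\in E(U)\subseteq E(C)$.

Finally, we check that nobody can force three different outcomes from a node below the root of the public mechanism. Lemma~\ref{select} covers the nodes within $\Select$. It also shows that no agent can force an outcome from the start of $\Select(Y_j)$ unless $|Y_j|=1$. Hence, from a round 3 node with $J=\{j\}$, an agent can force at most $o$ and, if $|Y_j|=1$, the element of $Y_j$. The same bound holds at a round 2 node for any fixed $j\in P$, because another agent can bring about $J=\{j\}$.
\end{proof}

\section{Neutral Constitutions}\label{neutral section}

Under majority rule, any majority can impose any outcome. Under Moulin's proportional veto~\cite{m81}, any $t$ agents can exclude any $\lceil mt/n\rceil-1$ outcomes. Neither constitution favours one outcome over another.

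\begin{definition}
A constitution $E$ is {\bf neutral} if there is a function $\nu$ from coalitions to $\{0,\dots,m-1\}$ such that $X\in E(C)$ iff $|O\setminus X|\le\nu(C)$.
\end{definition}

\begin{lemma}\label{neutral}
Every neutral constitution is reversible. Its function $\nu$ satisfies $\sum_i\nu(C_i)\le\nu(C)$ for all pairwise disjoint coalitions $C_i\subseteq C$. {\em [proof in Appx.~A]}
\end{lemma}

\begin{theorem}\label{binary}
For $m=2$, a constitution is realised by a gap-free mechanism iff it is neutral. The same holds for epistemic-gap-free mechanisms with imperfect information.
\end{theorem}
\begin{proof}
If $\{o\}\in E(C)$, then the single claim $(C,\{o\})$ is a lock with $Y_P=\overline o$. So, under a weakly reversible constitution, a coalition that can force one of the two outcomes can also force the other. This is neutrality. The rest follows from Lemma~\ref{neutral} and Theorems~\ref{perfect} and~\ref{imperfect}.
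\end{proof}

Suppose that a motion needs $q$ votes to pass, where $1\le q\le n$. Then it takes $n-q+1$ votes to defeat it. By Theorem~\ref{binary}, these powers are compatible with gap-freeness only if $2q=n+1$. Thus, responsibility singles out simple majority among quota rules, as the neutrality axiom does in May's theorem~\cite{m52}.

Theorem~\ref{binary} also yields the elected dictator of~\cite{nt25gap}. On any root-to-leaf path of a gap-free binary mechanism, take the first decision node from which some agent can force an outcome. No earlier node can make anybody responsible, so the subtree of this node is itself gap-free. In particular, both outcomes occur in it. Its constitution is neutral, and therefore that agent is a dictator at the node.

With more outcomes, neutral constitutions need nothing resembling a dictator.

\begin{theorem}\label{last word}
For $m\ge3$, every neutral non-dictatorial constitution is realised by a gap-free mechanism in which no agent can force any single outcome from any decision node.
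\end{theorem}
\begin{proof}
If $\nu(\{a\})\ge1$ for some $a$, use Lemma~\ref{one round}. Agent $a$ can prevent each outcome at the root, which is the only decision node. An agent who could force one outcome there would be a dictator by neutrality.

Now suppose that $\nu(\{a\})=0$ for all $a$. In round 1, each agent abstains or names a coalition $C$ that contains her and has $\nu(C)\ge1$. Let $C_1,\dots,C_r$ be the coalitions named by all their members. In round 2, a modulo game selects a chair from $\bigcup_iC_i$, or from $\A$ if $r=0$. In round 3, the chair strikes out an outcome $x$ of her choice. Put $w_i=\nu(C_i)-1$ if $C_i$ contains the chair, and $w_i=\nu(C_i)$ otherwise. By Lemma~\ref{neutral}, $\sum_iw_i\le m-2$. Hence,
\[
\nu'(\A)=m-2,\qquad \nu'(C)=\sum_{i:\,C_i\subseteq C}w_i\quad\text{for }C\ne\A
\]
defines a neutral constitution on $O\setminus\{x\}$. Round 4 realises it as in Lemma~\ref{one round}.

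The chair is responsible at every leaf. Each $C_i$ has at least two members, so $\nu'(\{a\})=0$ for all $a$. Since $m-1\ge2$, nobody can force an outcome in round 4, and hence nobody can do so earlier.

To exclude a nonempty set $W$ with $|W|\le\nu(C)$, the members of $C$ name $C$. If one of them becomes the chair, she strikes out an element of $W$. In either case, $C$ can exclude the rest of $W$ in round 4.

Conversely, suppose that $C\ne\A$ has strategies that exclude $W$, and let all other agents abstain. If $r=0$, an outsider can become the chair and leave any given outcome available. Since $\nu'(C)=0$, it follows that $W=\varnothing$. If $r\ge1$, all $C_i$ lie within $C$. Then $|W|\le1+\nu'(C)=\sum_i\nu(C_i)\le\nu(C)$.
\end{proof}

\section{Anonymous Mechanisms}

The mechanisms above refer to agents by name, even when all agents have equal power. The jury ballot does not: if two jurors swap their papers, nothing changes. We now ask when a gap-free mechanism can keep this feature.

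\begin{definition}
A mechanism is {\bf anonymous} if, whenever $\delta^0,\dots,\delta^{k-1}$ are the action profiles of a play from the root and $\pi$ is a permutation of $\A$, the profiles $\delta^0\circ\pi,\dots,\delta^{k-1}\circ\pi$ form a play from the root with the same outcome. A constitution $E$ is {\bf anonymous} if $E(C)$ depends only on $|C|$.
\end{definition}

As is usual for voting rules, the permutation changes who takes an action and leaves the action itself unchanged.

\begin{lemma}\label{anonymous construction}
If $n<2^{m-1}$, then every anonymous neutral constitution is realised by an anonymous gap-free mechanism. {\em [proof in Appx.~B]}
\end{lemma}

The bound is exact, and it is the same for all these constitutions. The proof keeps groups of agents in identical states, as in Angluin's argument for anonymous networks~\cite{a80}.

\begin{theorem}\label{anonymous}
An anonymous neutral constitution is realised by an anonymous gap-free mechanism iff $n<2^{m-1}$. If $n\ge2^{m-1}$, then no anonymous mechanism is gap-free.
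\end{theorem}
\begin{proof}
By Lemma~\ref{anonymous construction}, it suffices to prove the second sentence. Call two agents {\em twins} at some moment of a play if they have acted identically so far. Swapping twins preserves the history, so it maps continuations of the play to continuations with the same outcome. Hence, twins have the same available actions and can prevent the same outcomes.

We build a play together with a growing set $Q\subseteq O$, initially empty. While $Q=\varnothing$, all agents will be twins. Once $Q\ne\varnothing$, we maintain a partition of $\A$ into blocks $B_x$, for $x\in Q$, such that
\begin{equation}\label{invariant}
\text{the members of $B_x$ are twins, each can prevent $x$ at the current node, and $|B_x|\ge2^{m-|Q|}$.}
\end{equation}
At each decision node, repeat the following step as long as some agent $a$ can prevent some $y\notin Q$. If $Q=\varnothing$, put $B_y=\A$. Otherwise, $a$ belongs to a block $B_x$ of size at least $2^{m-|Q|}\ge2$, all of whose members can prevent both $x$ and $y$. Split it into new blocks $B_x$ and $B_y$, each of size at least $2^{m-|Q|-1}$. In both cases, add $y$ to $Q$. Statement~\eqref{invariant} then holds.

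Next, make a move. If $Q=\varnothing$, all agents take the same action. Otherwise, for each $x\in Q$, pick one member of $B_x$ and let the whole block take the first action of her strategy for preventing $x$. She can still prevent $x$ at the next node, and so can her twins. Thus, \eqref{invariant} is preserved.

By~\eqref{invariant}, the outcome of this play is not in $Q$. But $Q$ contains every outcome that anybody could prevent at a decision node of the play. So nobody is responsible at its leaf.
\end{proof}

For example, an anonymous gap-free procedure for twelve jurors needs at least five outcomes. Hiding information does not lower this bound, since by Lemma~\ref{switch} an epistemically responsible agent is also responsible in the underlying perfect information mechanism.

\section{Conclusion}

A distribution of power can be implemented without a responsibility gap exactly when it is reversible or, if information may be hidden, weakly reversible. For binary decisions, this means giving up any bias in coalitional power towards the status quo. With three or more outcomes, individual vetoes can be kept, and the elected dictator of the binary case is no longer needed.

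These results have three limits. They preserve what coalitions can guarantee, but not necessarily the equilibria of a given procedure. The constructions may use exponentially many actions. Finally, responsibility is for the exact outcome, whereas the discursive dilemma concerns several overlapping properties of an outcome. Finding the counterpart of reversibility for such properties is a natural next question.

\clearpage
\begin{center}
\Large\sc Technical Appendix
\end{center}
\appendix

\section{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{one round}]
The agents act as in round 1 of Section~\ref{sufficiency}, and each simultaneously names a residue modulo $m!$. The sum, reduced modulo $|X^*|$, selects the outcome from $X^*$. A coalition $C$ forces any $X\in E(C)$ by submitting $(C,X)$. Conversely, fix the actions of a coalition $C\neq\A$ and let the others submit no claims. Then $X^*\in E(C)$, and an outsider's residue can produce any element of $X^*$. So every set that $C$ forces belongs to $E(C)$. For $C=\A$, this holds because a forced set is nonempty.
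\end{proof}

\begin{proof}[Proof of Lemma~\ref{switch}]
Call a class of $\sim_a$ {\em good} if some action $d$ satisfies $\Next^a_d(u)\subseteq\ewin_a(X)$ for all $u$ in the class. Let $\sigma'_a$ choose one such action on each good class and agree with $\sigma_a$ on the other classes. Good classes lie within $\ewin_a(X)$ by item 1 of Definition~\ref{ewin}, so the two strategies agree outside this set.

By minimality, each decision node in $\ewin_a(X)$ belongs to a good class or has all its children in $\ewin_a(X)$. Hence, a play that starts in $\ewin_a(X)$ and follows $\sigma'_a$ never leaves this set. Again by minimality, its leaf has a label in $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{select}]
Item 1 is trivial if $|X|=1$. Otherwise, against the given strategies, $b$ makes herself the chair, strikes out an element other than $x$, and selects $x$ in the last modulo game.

Item 2 is trivial if $|X|\le2$. Otherwise, each play ends with a modulo game on at least two outcomes. Since $n\ge2$, no agent can force an outcome from any decision node.
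\end{proof}

\begin{proof}[Proof of Lemma~\ref{neutral}]
Let $C_i\subseteq C$ be pairwise disjoint. If $\sum_i\nu(C_i)\ge m$, these coalitions could together exclude all outcomes, contrary to Definition~\ref{constitution}. So they can exclude pairwise disjoint sets of sizes $\nu(C_i)$. Coalition $C$ can then exclude the union, which gives $\sum_i\nu(C_i)\le\nu(C)$.

Now take a lock on $o$. The sets $O\setminus X_i$ cover $\overline o$, and their sizes add up to at most $\nu(U)\le m-1$. Hence, they are pairwise disjoint, and $Y_1\cup\dots\cup Y_r=\overline o$. Since $\{o\}\in E(U)$, we have $\nu(U)=m-1\geq 1$. Therefore, $\overline o\in E(U)$.
\end{proof}

\section{Proof of Lemma~\ref{anonymous construction}}

Fix an order on the outcomes. We first define a procedure $\Halve(B,x,R)$ for a coalition $B$, an outcome $x$, and a set $R\subseteq\overline x$ such that $|B|<2^{|R|}$. Like Feige's lightest bin protocol~\cite{f99}, it repeatedly keeps the smaller of two camps.

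The set $R$ is nonempty because $|B|\geq 1$. Let $y$ be its first element. Each member of $B$ names $x$ or $y$. If they all name the same outcome, the procedure ends with the {\em other} one. Otherwise, let $B'$ be the smaller camp, or the camp of $x$ in a tie, and let $x'$ be the outcome that it named. The procedure continues with $\Halve(B',x',R\setminus\{y\})$. This is legitimate because $|B'|\le|B|/2<2^{|R|-1}$.

\begin{lemma}\label{halve}
$\Halve(B,x,R)$ is gap-free, and its outcomes lie in $\{x\}\cup R$.
\end{lemma}
\begin{proof}
The second statement is immediate by induction on $|R|$. By the same induction, each member of $B$ can prevent either outcome $z\in\{x,y\}$ at the first node. She begins by naming $z$. If everybody does so, the outcome is not $z$. If her camp continues, she can prevent $z$ in $\Halve(B',z,R\setminus\{y\})$ by the induction hypothesis. If the other camp continues, $z$ is no longer available. Every play ends with one of the two outcomes offered in its last round, so the procedure is gap-free.
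\end{proof}

Let $n<2^{m-1}$ and let $E$ be anonymous and neutral. Write $\nu(t)$ for the value of $\nu$ on coalitions of size $t$. For each nonempty $W\subsetneq O$, let $t(W)$ be the least $t$ such that $\nu(t)\ge|W|$.

\paragraph{The mechanism.}
In the first round, each agent announces a pair $(W,i)$, where $W\subsetneq O$ may be empty and $1\le i\le n$. Fix an order on all such pairs. Agents with the same announcement form a {\em class}. An agent is {\em lone} if her class has no other member. The {\em supporting pairs} of a nonempty set $W$ are $(W,1),\dots,(W,t(W))$, and $W$ is {\em upheld} if all of them are announced. Let $X$ be the set of outcomes that belong to no upheld set.

For an upheld set $W$, let $c_W$ be the least size of a class that announces one of its supporting pairs. The agents who announce $W$ contain $c_W$ disjoint coalitions of size $t(W)$. Thus, by Lemma~\ref{neutral},
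\begin{equation}\label{budget}
\sum_{W\text{ upheld}}c_W|W|\le m-1.
\end{equation}
In particular, $X\ne\varnothing$. The mechanism continues in one of three ways.

\medskip\noindent{\em Case 1}: $|X|=1$. The upheld sets cover $m-1$ outcomes. By~\eqref{budget}, they are pairwise disjoint and each $c_W$ equals 1. Among the supporting pairs of upheld sets, take the first pair $(W,i)$ that is announced by a lone agent. She chooses the outcome from $W\cup X$.

\medskip\noindent{\em Case 2}: $|X|\ge2$ and some agent is lone. A modulo game selects one of the lone agents, who are ordered by their announcements. She chooses the outcome from $X$.

\medskip\noindent{\em Case 3}: $|X|\ge2$ and no agent is lone. Let $B$ be a smallest class, with ties broken by the order on announcements, and let $x$ be the first element of $X$. If $|B|<2^{|X|-1}$, run $\Halve(B,x,X\setminus\{x\})$. Otherwise, the outcome is $x$.

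\medskip
These rules refer to agents only through their past actions, so the mechanism is anonymous.

\paragraph{The mechanism realises $E$.}
Suppose that $1\le|W|\le\nu(|C|)$. Let $t(W)$ members of $C$ announce the supporting pairs of $W$. Then $W$ is upheld and disjoint from $X$. The outcome can lie outside $X$ only in Case 1. If the chooser there announced a different upheld set, that set is disjoint from $W$. If she announced $W$, then she is one of these $t(W)$ members of $C$, because she is lone. In that event, she chooses the element of $X$. So $C$ can exclude $W$.

Conversely, suppose that $C\ne\A$ has strategies that exclude a set $W_0$. Let the other agents announce pairs $(\varnothing,i)$ with distinct numbers $i$ that $C$ does not use. They are all lone. Every upheld set is supported within $C$, so $m-|X|\le\nu(|C|)$ by Lemma~\ref{neutral}. If $|X|=1$, then $|W_0|\le m-1\le\nu(|C|)$. Otherwise, Case 2 applies, and an outsider can win the modulo game and choose any element of $X$. Hence, $W_0\subseteq O\setminus X$, and again $|W_0|\le\nu(|C|)$.

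\paragraph{The mechanism is gap-free.}
In Cases 1 and 2, the chooser has at least two outcomes to choose from, so she is responsible. In Case 3, Lemma~\ref{halve} applies unless the size $c=|B|\ge2$ satisfies $c\ge2^{|X|-1}$. Assume that it does, and put $s=m-|X|$. Then $s\ge1$, because $c\le n<2^{m-1}$. Inequality~\eqref{budget} gives $cs\le m-1$. Therefore,
\[
c\ \ge\ 2^{|X|-1}\ =\ 2^{m-1-s}\ \ge\ 2^{(c-1)s}.
\]
This is possible only if $c=2$, $s=1$, and $|X|=2$. Then $m=3$ and $n\le3$. Since the smallest class has two members, there is only one class. So the upheld set $W$ has $t(W)=1$, and $\nu(1)\ge1$. As the mechanism realises $E$, each agent can then prevent each outcome at the root, and is responsible at every leaf. \qed

\end{document}
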